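# An Entropy Threshold for Power-Constrained Control of Homogeneous Rings with Slow Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slow communication may be if every subsystem of a large network must respect a budget on state and input power that is independent of the network size. The plant is a ring of $N$ identical linear subsystems with nearest-neighbor coupling and Gaussian noise. A state measured $d$ hops away is available after $\ell+\theta d$ steps, so for $\theta>1$ the information structure is in general non-classical. To each front traveling at $\sigma$ steps per hop we associate an explicit entropy $h(\sigma)$ and a reaction lag $g(\sigma)$. If some $|\sigma|\le\theta$ has $h(\sigma)>0$ and $\ell+g(\sigma)>0$, every measurable policy incurs power exponential in $N$. For locally controllable, non-marginal plants this condition is sharp. It defines a critical latency, below which linear time-invariant policies keep the power bounded uniformly in $N$. For these plants only the critical latency itself is left undecided. The policies signal through the plant, using the attenuation of fast waves to offset the amplification of slow ones.

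## I. INTRODUCTION

A control architecture for a large interconnected system is useful only if the demands on each subsystem stay bounded as the system grows. Causevic, Ugo Abara and Hirche [1] model such demands as power constraints, and study optimal control when information travels one hop per time step. Two questions come before this optimization. Can the constraints be met at all in a large network? And how fast must information travel for them to be met?

When messages are at least as fast as the plant, partial nestedness or quadratic invariance makes the design convex [2]–[4], and explicit solutions are known [5]. Localized designs and guarantees uniform in the network size have been obtained with fast messages [6], or with immediate communication within some radius [7], [8]. With slower messages, controllers can signal through the plant, and nonlinear policies can outperform linear ones [9]. Such signaling has been studied for a fixed number of controllers [10]–[12]. Limitations that grow with the size are known for vehicle strings, under linear [13], [14] and nonlinear [15] control. To our knowledge, no matching necessary and sufficient conditions for size-independent power are known when messages are slower than the plant.

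Our approach draws on the entropy arguments behind data-rate theorems and Bode-type inequalities [16], [17], and on the interpretation of Mahler measure as entropy [18]. It is also motivated by the fact that the Mahler measure of a polynomial dominates that of each face of its Newton polygon [19].

The main contribution of this paper is such a pair of conditions for homogeneous rings with state measurements. The necessary condition holds for all measurable policies. The sufficient condition assumes local controllability and uses linear policies. Apart from marginal plants, the two match for every per-hop delay and all but at most one value of the latency. One consequence concerns locally controllable plants with invertible coupling matrices. If one of these matrices has spectral radius above one, the information structure of [1] already requires exponential power. If both have spectral radius below one, arbitrarily slow communication suffices.

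Section II states the problem. Section III decomposes the plant according to propagation speed. Section IV constructs the policies and proves the threshold, and Section V concludes.

## II. PROBLEM SETTING

Consider $N\ge3$ subsystems indexed by $i\in\mathbb Z/N\mathbb Z$, with dynamics

$$x_i(k+1)=A_0x_i(k)+A_+x_{i-1}(k)+A_-x_{i+1}(k)+Bu_i(k)+w_i(k).\tag{1}$$

Here $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $B\ne0$. All $x_i(0)$ and $w_i(k)$ are independent standard Gaussian vectors. Let $d_{ij}$ be the distance on the ring. Fix a real per-hop delay $\theta>0$ and an integer latency $\ell\ge0$. A policy is admissible if each $u_i(k)$ is a Borel function of

$$\mathcal I_k^i=\{x_j(t):\ 0\le t\le k-\ell-\theta d_{ij}\}.\tag{2}$$

The functions may depend on $i$, $k$, $N$ and the horizon. The structure of [1] is $(\theta,\ell)=(1,0)$. The power constraints are

$$\mathrm E\big[|x_i(k)|^2+|u_i(k)|^2\big]\le P\qquad\text{for all } i \text{ and } k\le T.\tag{3}$$

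**Definition 1.** The plant is *scalable* at $(\theta,\ell)$ if there is a finite $P$ such that, for every $N$ and $T$, some admissible policy satisfies (3).

Introduce the shifts $(\lambda x)_i(k)=x_i(k-1)$ and $(\zeta x)_i(k)=x_{i-1}(k)$, with all signals zero at negative times. Put $\omega(0)=x(0)$ and $\omega(k)=w(k-1)$ for $k\ge1$. Then (1) reads

$$Mx=\lambda Bu+\omega,\qquad M=I-\lambda(A_0+A_+\zeta+A_-\zeta^{-1}).\tag{4}$$

**Definition 2.** The plant is *locally controllable* if $[\,M(\lambda,\zeta)\ \ B\,]$ has rank $n$ for all nonzero complex $\lambda,\zeta$.

This is an algebraic form of the localizability of [6]. It holds whenever $B$ has rank $n$. It also holds generically when $m\ge2$, because loss of rank has codimension $m+1$ and there are only two parameters $\lambda,\zeta$.

**Lemma 1.** *For a locally controllable plant there are real Laurent polynomial matrices $X_0,U_0$ in $\lambda,\zeta$ with $MX_0-\lambda BU_0=I$.*

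*Proof.* By the Nullstellensatz, the maximal minors of $[\,M\ \ {-\lambda B}\,]$ generate the unit ideal of $\mathbb C[\lambda^{\pm1},\zeta^{\pm1}]$. The corresponding combination of adjugates is a right inverse. Take the real parts of its coefficients. ∎

Throughout, constants may depend on the plant, $\theta$ and $\ell$, but not on $N$.

## III. DECOMPOSITION BY SPEED

### A. Fronts and Their Entropy

For $\sigma\in\mathbb R$, assign the *retarded time* $k-\sigma i$ to the point $(k,i)$. The monomial $\lambda^t\zeta^j$ delays retarded time by $t-\sigma j$, which we call its weight.

For a nonzero Laurent polynomial $f$, let $v_\sigma(f)$ be the least weight of its terms, and let $f_\sigma$ be the sum of the terms of that weight. Then $(ff')_\sigma=f_\sigma f'_\sigma$. Put $v_\sigma(0)=\infty$. Extend $v_\sigma$ to quotients by subtraction, and to matrices by minimizing over entries. The logarithmic Mahler measure of $f$ is

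$$\mu(f)=\int_{|\lambda|=|\zeta|=1}\log|f|,$$

where the integral is taken with respect to normalized Haar measure.

**Definition 3.** Let $p=\det M$ and $G=\lambda M^{-1}B$. The *entropy* and the *reaction lag* of the front $\sigma$ are

$$h(\sigma)=\mu(p_\sigma),\qquad g(\sigma)=v_\sigma(G).\tag{5}$$

The front is *dissipative* if $h(\sigma)<0$, or if $p_\sigma$ has no zero with $|\lambda|\le1$ and $|\zeta|=1$.

The polynomials $p_\sigma$ correspond to vertices and edges of the Newton polygon of $p$. Hence $h$ is piecewise constant, and $g$ is continuous and piecewise linear. Both have finitely many pieces and do not depend on $N$. For $|\sigma|\le\theta$, the inequality $\ell+g(\sigma)>0$ says that feedback acts only behind the front on which it measured.

### B. Equivalent One-Directional Formulation

Let $\mathcal O=\mathbb R[[\lambda]]$, and let $\mathbb F=\mathbb R((\lambda))$ be its field of fractions. Write $\operatorname{ord}$ for the lowest power of $\lambda$ in a series or matrix. We consider, slightly more generally than (4),

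$$M=M_0(\lambda)-\lambda A_+\zeta-\lambda A_-\zeta^{-1},\qquad M_0\text{ polynomial},\quad M_0(0)=I.\tag{6}$$

The equation $D=M_0-\lambda^2A_+D^{-1}A_-$ determines $D\in I+\lambda\mathcal O^{n\times n}$ coefficient by coefficient. With $F_+=\lambda A_+D^{-1}$ and $F_-=\lambda D^{-1}A_-$, we obtain

$$M=(I-F_+\zeta)\,D\,(I-F_-\zeta^{-1}).\tag{7}$$

By the Newton–Puiseux theorem, each nonzero eigenvalue of $F_+$ is a fractional power series with a leading term $\alpha_i\lambda^{\sigma_i}$. Here $\alpha_i\in\mathbb C\setminus\{0\}$, and $\sigma_i\ge1$ is rational. We call these leading terms the *modes* of $F_+$. They describe waves with gain $\alpha_i$ and delay $\sigma_i$ per hop.

List the modes with multiplicity by increasing $\sigma_i$, breaking ties by decreasing $|\alpha_i|$. Do the same for $F_-$. The plant is *marginal* if $|\alpha_1\cdots\alpha_i|=1$ for some $i\ge1$ in one of the two lists.

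**Proposition 1.** *For $\sigma\ge0$, the modes of $F_+$ satisfy*

$$h(\sigma)=\sum_{\sigma_i<\sigma}\log|\alpha_i|+\sum_{\sigma_i=\sigma}\max\{0,\log|\alpha_i|\}.\tag{8}$$

*The modes of $F_-$ give $h(-\sigma)$ in the same way. If all fronts in $[-\theta,\theta]$ are dissipative, then both lists satisfy*

$$|\alpha_1\cdots\alpha_i|<1\qquad\text{whenever }\sigma_i\le\theta.\tag{9}$$

*For a non-marginal plant, every front with $h(\sigma)\le0$ is dissipative.*

*Proof.* Take determinants in (7). For $\sigma\ge0$, the last two factors have least-weight part $1$. Therefore

$$p_\sigma=\prod_{\sigma_i<\sigma}(-\alpha_i\lambda^{\sigma_i}\zeta)\prod_{\sigma_i=\sigma}(1-\alpha_i\lambda^\sigma\zeta),$$

and Jensen's formula in $\zeta$ gives (8).

If there are no modes, or if $\sigma<\sigma_1$, then $p_\sigma=1$ and the front is dissipative. The front $\sigma_1$ is dissipative exactly when $|\alpha_1|<1$, and it has positive entropy exactly when $|\alpha_1|>1$. For $\sigma>\sigma_1$, the polynomial $p_\sigma$ vanishes at $\lambda=0$, so the front is dissipative exactly when $h(\sigma)<0$. In this last range, $e^{h(\sigma)}$ is one of the products $|\alpha_1\cdots\alpha_i|$. Finally, $|\alpha_1\cdots\alpha_i|\le e^{h(\sigma_i)}$ for every $i$.

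These facts and their mirror images give the remaining claims. ∎

The next lemma removes the fronts that local feedback can overtake.

**Lemma 2.** *Suppose that every $\sigma\in[-\theta,\theta]$ with $\ell+g(\sigma)\ge0$ is dissipative. Then there is $K_0\in\mathbb R^{m\times n}$ such that all fronts in $[-\theta,\theta]$ are dissipative for $M'=M-\lambda^{\ell+1}BK_0$.*

*Proof.* For $K_0=\varepsilon K$, expand

$$p^\varepsilon:=\det M'=p\det(I-\varepsilon\lambda^\ell GK)=\sum_{k=0}^n\varepsilon^kp^{(k)}.$$

Then $p^{(0)}=p$, $p^{(1)}=-\lambda^\ell\operatorname{tr}(pGK)$, and

$$v_\sigma(p^{(k)})\ge v_\sigma(p)+k(\ell+g(\sigma)).$$

Choose $K$ so that every monomial occurring in the Laurent polynomial matrix $pG$ occurs in $\operatorname{tr}(pGK)$. The inequality is then an equality for $k=1$ and all $\sigma$.

For all small $\varepsilon>0$, the monomials of $p^\varepsilon$ are exactly those that occur in some $p^{(k)}$. Thus there is a fixed finite set of faces to check. If $\ell+g(\sigma)<0$, the face contains no monomial of $p$. Then $p^\varepsilon_\sigma\to0$ and $\mu(p^\varepsilon_\sigma)\to-\infty$ as $\varepsilon\to0$.

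Otherwise $p^\varepsilon_\sigma\to p_\sigma$. Both alternatives in Definition 3 survive small changes of coefficients. The first does so because $\mu(f)=\inf_{\delta>0}\int\log(|f|+\delta)$ is upper semicontinuous, and the second by compactness. Hence one small $\varepsilon$ serves all faces. ∎

## IV. POWER-CONSTRAINED CONTROL VIA ENTROPY BALANCING

In this section we turn the product condition (9) into a controller. We then show that no policy can overcome a front of positive entropy that it cannot overtake.

### A. Computation of the Signaling Gains

For an integer $s\ge1$, let $\mathcal K_s$ be the group of matrices over $\mathcal O$ congruent to $I$ modulo $\lambda^s$, of whatever size is needed. It is normal in $GL(\mathcal O)$. Multiplying by an element of $\mathcal K_s$ represents a correction that takes at least $s$ steps. For a matrix series in $\lambda$, let $\|\cdot\|$ be the sum of the operator norms of its coefficients.

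**Lemma 3 (Balancing).** *Let $\Lambda=\operatorname{diag}(c_1\lambda^{t_1},\dots,c_q\lambda^{t_q})$, with $c_i>0$ and integers $t_1\le\dots\le t_q$. Suppose that distinct exponents differ by at least $qs$, that $c_i$ is nonincreasing among equal exponents, and that*

$$c_1\cdots c_i\le\gamma^i,\qquad i=1,\dots,q.$$

*Then $\mathcal K_s\Lambda\mathcal K_s$ contains a matrix whose nonzero entries are monomials with coefficients of modulus at most $\gamma$.*

*Proof.* Call $i$ strong if $c_i>\gamma$, and weak otherwise. Among equal exponents the strong indices come first, and no index with exponent $t_1$ is strong.

We construct the required matrix $Z$ for successive leading $i\times i$ parts of $\Lambda$. Each step adds either one weak index or all strong indices of one exponent. We also maintain an index $a$ with two properties. First, $\kappa=e_a^\top Z^{-1}e_1$ is a monomial whose coefficient has modulus $\gamma^{i-1}/(c_1\cdots c_i)$. Second, with $\varphi=\operatorname{ord}(e_a^\top Z^{-1})$ and $\psi=\operatorname{ord}(Z^{-1}e_1)$,

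$$\delta:=\operatorname{ord}\kappa-\varphi-\psi\le t_i+(i-1)s.\tag{10}$$

Both hold for $Z=c_1\lambda^{t_1}$ and $a=1$.

Suppose the next step adds $k$ indices with exponent $t$. Put $b_0=1$ and, for $1\le j\le k$,

$$b_j=\frac{c_{i+1}\cdots c_{i+j}}{\gamma^j},\qquad \eta_j=\gamma\frac{b_j}{b_k}\lambda^{js-\varphi}.$$

For a vector $\xi$ and a matrix $W$ chosen below, set $\Sigma=W-\kappa\eta\xi^\top$ and

$$Z'=\begin{bmatrix}Z&e_1\xi^\top\\ \eta e_a^\top&W\end{bmatrix}
=\begin{bmatrix}I&0\\ \eta e_a^\top Z^{-1}&I\end{bmatrix}
\begin{bmatrix}Z&0\\0&\Sigma\end{bmatrix}
\begin{bmatrix}I&Z^{-1}e_1\xi^\top\\0&I\end{bmatrix}.\tag{11}$$

The first factor lies in $\mathcal K_s$, since $\operatorname{ord}\eta=s-\varphi$.

For a weak index, take $\xi=0$ and $W=c_{i+1}\lambda^t$. For strong indices, take

$$\xi_j=-\kappa^{-1}\frac{b_k}{b_{j-1}}\lambda^{t-js+\varphi},\qquad
W_{lj}=\begin{cases}-\gamma\dfrac{b_l}{b_{j-1}}\lambda^{t+(l-j)s},&l<j,\\[1mm]0,&l\ge j.\end{cases}$$

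In the strong case $b_j$ is increasing, so the coefficients of $\eta$ and $W$ are at most $\gamma$ in modulus. Those of $\xi$ are at most $c_1\cdots c_{i+k}/\gamma^{i+k-1}\le\gamma$. Moreover $t\ge t_i+qs$, so (10) gives

$$\operatorname{ord}\xi+\psi=t-ks-\delta\ge s.$$

Thus in both cases the entries of $Z'$ are as required, and the last factor in (11) lies in $\mathcal K_s$.

In both cases $\Sigma$ is lower triangular. Its diagonal entries are $c_{i+j}\lambda^t$, and its other entries have order at least $t+s$. Hence $Z'$ lies in the required double coset. In particular, $\operatorname{ord}Z'^{-1}\ge-t$.

Take $a'=i+1$. By (11),

$$\kappa'=-\kappa(\Sigma^{-1}\eta)_1=-\kappa\, b_k^{-1}\lambda^{s-\varphi-t},$$

which has the required coefficient. The first column of $Z'^{-1}$ is obtained by applying an element of $\mathcal K_s$ to the vector with blocks $Z^{-1}e_1$ and $-\kappa\Sigma^{-1}\eta$. So $\psi'\ge\min\{\psi,\operatorname{ord}\kappa'\}$. Together with $\varphi'\ge-t$, this gives $\delta'\le\max\{\delta+s,t\}$, which preserves (10). ∎

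**Lemma 4.** *Let $F\in\lambda\mathcal O^{n\times n}$ have modes satisfying (9), and fix $s\ge1$. For all sufficiently large $r$ there are $Q,Q'\in\mathcal K_s$ and a polynomial matrix $\Pi$ with*

$$\|\Pi\|\le\tfrac12,\qquad\operatorname{ord}(QF^rQ'-\Pi)\ge s+\theta r.\tag{12}$$

*Proof.* Eigenvalues that are conjugate over $\mathbb F$ are related by complex conjugation and by multiplying a root of $\lambda$ by a root of unity. They therefore share $\sigma_i$ and $|\alpha_i|$. The primary decomposition gives

$$F=S(F_1\oplus\dots\oplus F_l\oplus F_\infty)S^{-1},\qquad S\in GL_n(\mathbb F).$$

Here the modes of each $F_j$ share one pair $(\sigma,|\alpha|)$ with $\sigma\le\theta$, and the blocks follow the order of the modes. The block $F_\infty$ contains the remaining eigenvalues. Its Jordan form shows that $\operatorname{ord}F_\infty^r-\theta r\to\infty$, so for the purpose of (12) we may replace $F_\infty$ by zero. Let $q$ be the number of modes that remain. If $q=0$, take $\Pi=0$.

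Let $b$ be a common denominator of $\sigma_1,\dots,\sigma_q$. Each matrix $|\alpha|^{-b}\lambda^{-b\sigma}F_j^b$ has its characteristic polynomial over $\mathcal O$, and at $\lambda=0$ the roots lie on the unit circle. By Cayley–Hamilton, the columns of its powers generate an invariant, finitely generated $\mathcal O$-module of full rank. After a change of $S$, we may therefore assume that each of these matrices lies in $GL(\mathcal O)$. Let $J$ be their direct sum.

For $r=b\nu+r'$ with $0\le r'<b$, we now have

$$F^r=S(\Lambda J^\nu\oplus0)S',\qquad\Lambda=\operatorname{diag}\big(|\alpha_i|^{b\nu}\lambda^{b\nu\sigma_i}\big),$$

where $S'=(F_1^{r'}\oplus\dots\oplus F_l^{r'}\oplus I)S^{-1}$ takes at most $b$ values. Choose $s'$ so that $S\mathcal K_{s'}S^{-1}$ and all the groups $S'^{-1}\mathcal K_{s'}S'$ lie in $\mathcal K_s$. Choose Laurent polynomial truncations $\tilde S\in\mathcal K_sS$ and $\tilde S'\in S'\mathcal K_s$, independently of $\nu$.

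Let $J_\nu$ be $J^\nu$ truncated modulo $\lambda^{s'}$. Multiplication by $J$ on $(\mathcal O/\lambda^{s'})^q$ is a linear map whose eigenvalues have modulus one. Hence $\|J_\nu\|$ grows at most polynomially in $\nu$.

By (9), $\gamma_0=\max_{i\le q}|\alpha_1\cdots\alpha_i|^{1/i}<1$. For large $\nu$, Lemma 3 gives $Z\in\mathcal K_{s'}\Lambda\mathcal K_{s'}$ with $\|Z\|\le q^2\gamma_0^{b\nu}$. By normality, $ZJ_\nu\in\mathcal K_{s'}\Lambda J^\nu\mathcal K_{s'}$. Therefore

$$\Pi=\tilde S(ZJ_\nu\oplus0)\tilde S'\in\mathcal K_sF^r\mathcal K_s,$$

and $\|\Pi\|\to0$. This proves (12), which also shows that $\Pi$ has no negative powers. ∎

We now pass to the ring. For an $N\times N$ block matrix $\Phi$ of series in $\lambda$, put $\|\Phi\|=\max_i\sum_j\|\Phi_{ij}\|$. This norm is submultiplicative. For real $s$, define

$$\mathcal S_s=\{\Phi:\ \operatorname{ord}\Phi_{ij}\ge s+\theta d_{ij}\text{ for all }i,j\}.$$

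By the triangle inequality, $\mathcal S_s\mathcal S_{s'}\subset\mathcal S_{s+s'}$. A linear policy $u=Kx$ with $K\in\mathcal S_\ell$ is admissible.

**Proposition 2.** *Let $M$ have the form (6), with all fronts in $[-\theta,\theta]$ dissipative. For every $s_1\ge1$ there are $E_N\in\mathcal S_{s_1}$ such that*

$$\sup_N\big(\|E_N\|+\|(M+E_N)^{-1}\|\big)<\infty.$$

*Proof.* Fix an integer $s\ge s_1+2\theta$. By Proposition 1, Lemma 4 applies to $F=F_+$ for all $r\ge r_0$, where we take $r_0\ge2$. For $r_0\le r<2r_0$, truncate $F$, $Q$ and $Q'$ beyond degree $s+2\theta r_0$. This preserves (12).

For $N\ge2r_0$, cut the ring into arcs with lengths in $[r_0,2r_0)$. On the arc from $a$ to $a+r$, define

$$(C_+\xi)_j=\xi_j-F^{(j)}\xi_{j-1}+\mathbf 1_{\{j=a+r\}}(QF^rQ'-\Pi)\xi_a,\qquad a<j\le a+r.$$

Here $F^{(j)}$ is $FQ'$ on the first link, $QF$ on the last link, and $F$ on the others. By (12),

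$$C_+-(I-F_+\zeta)\in\mathcal S_{s-\theta}.$$

Only finitely many different blocks occur, so $\|C_+\|$ is bounded uniformly in $N$.

In the equation $C_+\xi=\eta$, eliminating the interior of an arc gives

$$\xi_{a+r}=\Pi\xi_a+\tilde\eta_a,$$

where $\tilde\eta_a$ is a uniformly bounded linear expression in $\eta_{a+1},\dots,\eta_{a+r}$. Since $\|\Pi\|\le1/2$, a Neumann series bounds the map from $\eta$ to the endpoint values. The interior values follow in fewer than $2r_0$ steps. Thus $\|C_+^{-1}\|$ is uniformly bounded. Construct $C_-$ from $F_-$ in the mirror-image way.

Let $\tilde D$ be the exponential of the formal series $\log D$ truncated modulo $\lambda^s$. Then $\tilde D\equiv D$ modulo $\lambda^s$. Both $\tilde D$ and its inverse are entire, and so have finite norm. Set

$$M+E_N=C_+\tilde DC_-.$$

Comparing with (7) one factor at a time gives $E_N\in\mathcal S_{s-2\theta}\subset\mathcal S_{s_1}$.

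For each of the finitely many remaining $N$, let $M+E_N$ be the exponential of $\log M$ truncated beyond degree $s+\theta N$. ∎

### B. The Threshold for Scalable Control

The preceding construction supplies one half of the main result.

**Theorem 1 (Entropy threshold).** *Consider the ring (1) with information structure (2), and let $h,g$ be given by (5).*

*i. Suppose that some $\sigma\in[-\theta,\theta]$ satisfies $h(\sigma)>0$ and $\ell+g(\sigma)>0$. Then there is $c>0$ such that, for all large $N$, every admissible policy satisfies*

$$\sum_{0\le k\le\theta N/2}\ \sum_i\mathrm E|x_i(k)|^2\ge e^{cN}.\tag{13}$$

*In particular, for $T\ge\theta N/2$ the constraints (3) require a budget exponential in $N$.*

*ii. Suppose that the plant is locally controllable, and that every $\sigma\in[-\theta,\theta]$ with $\ell+g(\sigma)\ge0$ is dissipative. Then the plant is scalable. The policies can be chosen linear and time-invariant, with gains that vary from node to node.*

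*Proof of i.* We estimate the differential entropy of the states in a space-time triangle twice, once in order of time and once in order of retarded time.

*Step 1: an approximate inverse of the plant.* We may take $\sigma$ rational. Indeed, at an irrational $\sigma$ the polynomial $p_\sigma$ is a monomial, so $h$ is locally constant, and $g$ is continuous.

Write $\sigma=a/b$ in lowest terms, with $b>0$. Put $y=\lambda^a\zeta^b$, and choose a monomial $z$ of weight $1/b$. Then $\mathbb R[\lambda^{\pm1},\zeta^{\pm1}]=\mathbb R[y^{\pm1},z^{\pm1}]$. Rational functions embed in the field $\mathbb R(y)((z))$, where $bv_\sigma$ is the order in $z$. Also, $p_\sigma$ is a power of $z$ times a Laurent polynomial in $y$.

Let $V=\operatorname{diag}(p/p_\sigma,1,\dots,1)$, so that $v_\sigma(V-I)>0$. The matrix $\operatorname{diag}(p_\sigma,1,\dots,1)VM^{-1}$ has determinant one. It is therefore a product of elementary matrices $I+\beta e_ie_j^\top$ with $i\ne j$. Truncate each $\beta$ at a high power of $z$, and divide the first row of the product by $p_\sigma$. This gives a matrix $L_0$ over $\mathbb R(y)[z^{\pm1}]$ with $\det L_0=1/p_\sigma$, and with $v_\sigma(L_0-VM^{-1})$ as large as desired.

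Let $f(y)$ be a common denominator of $L_0$, and put $L=fL_0$. Since $\ell+g(\sigma)>0$, a sufficiently accurate truncation gives

$$v_\sigma(LM-fI)>0,\qquad v_\sigma(\lambda LB)>-\ell,\qquad\mu(\det L)=n\mu(f)-h(\sigma).\tag{14}$$

The Laurent polynomial matrix $L$ depends neither on $N$ nor on the policy.

*Step 2: a triangular equation.* Put $R=\lfloor(N-1)/2\rfloor$ and

$$\Omega=\{(k,i)\in\mathbb Z^2:\ 0\le k\le\theta(R-|i|)\}.$$

By (2), an input at $(k,i)\in\Omega$ depends only on states at points $(t,j)\in\Omega$ with $k-t\ge\ell+\theta|i-j|$. Since $|\sigma|\le\theta$, these points precede $(k,i)$ by at least $\ell$ in retarded time.

Let $\Omega^\circ$ be the set of points whose distance from the complement of $\Omega$ exceeds the combined ranges of $L$, $M$, $\lambda$ and $f$. Then

$$|\Omega^\circ|=\theta N^2/4+O(N),\qquad|\Omega\setminus\Omega^\circ|=O(N).$$

Applying $L$ to (4) gives

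$$fx-\big[\lambda LBu-(LM-fI)x\big]=L\omega\qquad\text{on }\Omega^\circ.\tag{15}$$

By (14), the bracket is a Borel function of states in $\Omega$ with strictly earlier retarded time. The filter $f$ acts within each line of constant retarded time.

*Step 3: change of variables.* On one such line, let $\mathcal T$ be the matrix of $f$, mapping states in $\Omega$ to values in $\Omega^\circ$. Then $\mathcal T\mathcal T^\top$ is a covariance matrix of samples from $n$ independent stationary sequences with spectral density $|f|^2$. By the Kolmogorov–Szegő formula [20], the prediction error variance of such a sequence given its entire past is $e^{2\mu(f)}$. Predicting from fewer samples cannot reduce this variance. So if $\mathcal T$ has $r$ rows, then

$$\det(\mathcal T\mathcal T^\top)\ge e^{2r\mu(f)}.$$

On each line, append to the left side of (15) the coordinates of the states along an orthonormal basis of $\ker\mathcal T$. This defines a Borel bijection of $\mathbb R^{n|\Omega|}$. It is block triangular in retarded time, and its diagonal blocks are constant invertible matrices. By Fubini's theorem, it multiplies Lebesgue measure by a constant that is at least $e^{n|\Omega^\circ|\mu(f)}$.

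The bijection maps $x_\Omega$ to $((L\omega)_{\Omega^\circ},\chi)$, where $\chi$ has $n|\Omega\setminus\Omega^\circ|$ coordinates. Let $\mathcal P=\mathrm E|x_\Omega|^2$, which we may assume finite. Writing $H$ for differential entropy, we obtain

$$H(x_\Omega)+n|\Omega^\circ|\mu(f)\le H\big((L\omega)_{\Omega^\circ}\big)+H(\chi).\tag{16}$$

*Step 4: the three entropies.* Put $H_0=\frac12\log(2\pi e)$. Each $x_i(k)$ is the sum of $\omega_i(k)$ and a function of earlier noise. The chain rule in order of time gives

$$H(x_\Omega)\ge n|\Omega|H_0.$$

Each coordinate of $\chi$ has second moment at most $\mathcal P$, and $\mathcal P\ge1$. Hence

$$H(\chi)\le CN\log(2\pi e\mathcal P).$$

The vector $(L\omega)_{\Omega^\circ}$ is Gaussian. Its covariance $\Gamma_N$ is a finite section of the convolution operator with symbol $LL^*$. Since this operator has finite range, every polynomial $\phi$ satisfies

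$$\operatorname{tr}\phi(\Gamma_N)=|\Omega^\circ|\int\operatorname{tr}\phi(LL^*)+O(N).$$

The spectra lie in a fixed compact subset of $[0,\infty)$. By uniform approximation, the same formula holds with error $o(N^2)$ for $\phi(t)=\log(t+\varepsilon)$, where $\varepsilon>0$. Using $\log t\le\log(t+\varepsilon)$ and then letting $\varepsilon\downarrow0$, we get

$$H\big((L\omega)_{\Omega^\circ}\big)\le|\Omega^\circ|\big(nH_0+\mu(\det L)\big)+o(N^2).$$

Substitute these three estimates into (16), and use the last relation in (14). The terms in $\mu(f)$ cancel, leaving

$$\tfrac14\theta N^2h(\sigma)\le CN\log(2\pi e\mathcal P)+o(N^2).$$

The error term does not depend on the policy. This proves (13). ∎

*Proof of ii.* Take $K_0$ and $M'$ from Lemma 2, and $X_0,U_0$ from Lemma 1. With $U_1=U_0-\lambda^\ell K_0X_0$,

$$M'X_0-\lambda BU_1=I.$$

On every ring, $X_0$ and $U_1$ have uniformly bounded norms and belong to $\mathcal S_{-s_0}$ for a constant $s_0\ge0$. Apply Proposition 2 to $M'$ with $s_1=s_0+\ell+1$, and set

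$$X=I+X_0E_N,\qquad U=U_1E_N.$$

Then $M'X-\lambda BU=M'+E_N$. Since $X-I\in\mathcal S_1$, the formal Neumann series gives $X^{-1}\in\mathcal S_0$. Also $U\in\mathcal S_\ell$. Hence the policy

$$u=(\lambda^\ell K_0+UX^{-1})x\tag{17}$$

is admissible. Substituting it into (4) yields

$$x=X(M'+E_N)^{-1}\omega,\qquad u=(\lambda^\ell K_0X+U)(M'+E_N)^{-1}\omega.$$

Both operators have norms bounded uniformly in $N$. For any such operator $\Phi$, Minkowski's inequality gives $\mathrm E|(\Phi\omega)_i(k)|^2\le n\|\Phi\|^2$. So (3) holds with one $P$ for all $N$ and $T$. ∎

**Corollary 1.** *For a locally controllable, non-marginal plant, define*

$$\ell^*(\theta)=\inf\{-g(\sigma):\ |\sigma|\le\theta,\ h(\sigma)>0\},\qquad\inf\emptyset=\infty.$$

*If $\ell<\ell^*(\theta)$, the plant is scalable by linear policies. If $\ell>\ell^*(\theta)$, every admissible policy satisfies (13) for large $N$.*

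*Proof.* If $\ell>\ell^*(\theta)$, part i applies. If $\ell<\ell^*(\theta)$, every $|\sigma|\le\theta$ with $\ell+g(\sigma)\ge0$ has $h(\sigma)\le0$. Such a front is dissipative by Proposition 1, so part ii applies. ∎

**Corollary 2.** *Let the plant be locally controllable with $A_+$ and $A_-$ invertible, and let $\rho$ be the larger of their spectral radii. For every $\ell\ge0$:*

- *if $\rho<1$, the plant is scalable for every $\theta>0$;*
- *if $\rho>1$, the plant is scalable for $\theta<1$, and (13) holds for $\theta\ge1$.*

*Proof.* For $|\sigma|<1$ we have $p_\sigma=1$. Next, $p_{\pm1}=\det(I-\lambda\zeta^{\pm1}A_\pm)$, and $h(\pm\sigma)=\log|\det A_\pm|$ for $\sigma>1$. Thus all fronts are dissipative when $\rho<1$. When $\rho>1$, one of $h(1)$ and $h(-1)$ is positive. Finally, $v_{\pm1}(M)\ge0$ and $v_{\pm1}(p)=0$, so $g(\pm1)\ge1$. Theorem 1 gives all the claims. ∎

### C. Interpretation of the Threshold

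Consider two physically decoupled transport lines that pass through the same nodes. Omitting the noise, their equations are

$$x_i^1(k+1)=\alpha x_{i-1}^1(k)+u_i^1(k),$$

$$x_i^2(k+1)=\beta x_{i-1}^3(k)+u_i^2(k),\qquad x_i^3(k+1)=x_i^2(k),$$

with $0<\alpha<1<\beta$. The first line attenuates and takes one step per hop. The second amplifies and takes two. The plant is locally controllable, with $p=(1-\alpha\lambda\zeta)(1-\beta\lambda^2\zeta)$ and $g\ge1$. The fronts $\sigma<2$ are dissipative, and $h(\sigma)=\log(\alpha\beta)$ for $\sigma\ge2$.

Let $\theta\ge2$, with any latency. By Theorem 1, the second line alone requires exponential power. The two lines together are scalable if $\alpha\beta<1$, and require exponential power if $\alpha\beta>1$. Thus the first line acts as a channel worth exactly $\log(1/\alpha)$ nats per hop and time step, however large the fixed budget $P$ is. A weaker nonzero coupling makes a better channel.

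Lemma 3 shows the mechanism. Over an arc of $r$ hops, with $\gamma=(\alpha\beta)^{r/2}$, it makes the replacement

$$\begin{bmatrix}\alpha^r\lambda^r&0\\0&\beta^r\lambda^{2r}\end{bmatrix}\ \longrightarrow\ \begin{bmatrix}\alpha^r\lambda^r&-\gamma\lambda^{2r-s}\\ \gamma\lambda^{r+s}&0\end{bmatrix}.$$

At the entrance of the arc, the slow wave is copied onto the fast line. At the exit, the copy arrives in time to cancel the original. Nothing arrives ahead of the copy, so only attenuation can remove it. Accordingly, the determinant is unchanged. Part i shows that nonlinear coding cannot evade this accounting.

## V. CONCLUSIONS

For homogeneous rings that are locally controllable and non-marginal, we have located the boundary between size-independent and exponential power for every finite per-hop delay. The boundary is computed from the Newton polygons of the plant and the Mahler measures of their faces. Linear policies attain it, even where the information structure is non-classical.

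Theorem 1 does not decide the critical case $\ell=\ell^*(\theta)$, nor every marginal plant. The budget in part ii has not been optimized and may be very large. Sufficient conditions without local controllability, and for higher-dimensional lattices, are not addressed here.
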